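# Quasi-Stochastic Approximation with Random Frequencies: Optimal Rates Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stochastic approximation drives the Robbins–Monro algorithm with sinusoids in place of random samples. Its rate theory requires regular noise, and with fixed frequencies it can be far slower than random sampling. We show that this defect disappears if the frequencies and phases are drawn at random, once. For every square-integrable vector field that is Lipschitz in the parameter and has an exponentially stable mean flow, the unmodified recursion with a large enough gain has error $o(n^{-1/2})$ in probability. No continuity is needed in the noise variable, whose dimension may be infinite.

The error obeys a finite-sample bound in terms of the sorted Fourier coefficients of the noise at the root. The rate is $1/n$ when they are summable. With a low-pass filter in the loop, one algorithm attains the minimax rate, among all adaptive randomized methods, for every polynomial decay up to a limit set by the filter order. The Monte-Carlo rate is also beaten when the signal passes through a nonsmooth contracting plant, as in off-policy reinforcement learning.

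## I. Introduction and Proposed Framework

The Robbins–Monro algorithm seeks a root $\theta^*\in\mathbb R^d$ of $\bar f(\theta)=\int f(\theta,\xi)\,d\xi$ through the recursion
$$\theta_n=\theta_{n-1}+\frac gn f(\theta_{n-1},\xi_n).\tag{1}$$
Here $\xi$ ranges over the torus $\mathbb T=(\mathbb R/\mathbb Z)^K$, $1\le K\le\infty$, with uniform measure. This is no restriction for simulated noise, since $f$ may include any measurable transformation of uniform variables.

Independent $\xi_n$ give stochastic approximation (SA), whose error is generically of order $n^{-1/2}$. *Quasi-stochastic approximation* (QSA) uses the phases of $K$ sinusoids:
$$\xi_n=\phi+n\omega\pmod 1.\tag{2}$$
Bernstein et al. [1] proved, in continuous time, that QSA can converge at rate $1/t$. Their rate theorem concerns linear fields with additive noise whose iterated integrals are bounded. It leaves a basic question open: for which problems is QSA faster than SA, and by how much?

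For fixed $\omega$, even Lipschitz noise can force the rate $n^{-1/K}$ (Section II). In the control experiment of [1], however, the frequencies and phases were sampled at random. We make this part of the algorithm: **$\omega$ and $\phi$ are independent, uniform on $\mathbb T$, and drawn once before the run.**

For rates beyond $1/n$ we place $r$ first-order filters between the measurement and the update:
$$\begin{aligned}
v^1_n&=v^1_{n-1}+\tfrac bn\,[f(\theta_{n-1},\xi_n)-v^1_{n-1}],\\
v^i_n&=v^i_{n-1}+\tfrac bn\,[v^{i-1}_{n-1}-v^i_{n-1}],\qquad 2\le i\le r,\\
\theta_n&=\theta_{n-1}+\tfrac gn\,v^r_{n-1},
\end{aligned}\tag{3}$$
with $v_0^i=0$. The case $r=0$ means (1), and $r=1$ is a momentum method. Each step uses one evaluation of $f$.

### A. Contributions

*Analysis.* Let $f^*=f(\theta^*,\cdot)$ be the noise at the root. Its Fourier coefficients are $\hat f(k)$, where $k\ne0$ is an integer vector with finitely many nonzero entries. List their norms as $c_1\ge c_2\ge\cdots$. For $q>1/2$ define
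$$\sigma_m^2=\sum_{j>m}c_j^2,\qquad 
\rho_n=\Big(\frac1n\sum_{j\le n}c_j^{1/q}\Big)^{q}+\frac{\sigma_n}{\sqrt n}.\tag{4}$$
In particular, $\sigma_0^2$ is the noise variance.

Suppose that the mean flow is exponentially stable at rate $\lambda$, and that $q\le r+1$ and $q<g\lambda$. Theorem 4.1 shows that, apart from a transient of higher order,
$$|\theta_n-\theta^*|=O_P(\rho_n).$$
Here $O_P$ denotes a bound in probability. Given the Lipschitz and stability constants, the leading constant depends on neither $K$ nor $d$. There are three main consequences.

1. **QSA beats the Monte-Carlo rate for all square-integrable noise.** If $g\lambda>1/2$, then (1) satisfies $\sqrt n(\theta_n-\theta^*)\to0$ in probability.
2. **Summability gives the rate $1/n$.** If $g\lambda>1$ and $\sum c_j<\infty$, then (1) has error $O_P(1/n)$. Summability cannot be weakened.
3. **The rate is optimal.** If $\sigma_m=O(m^{1/2-\alpha})$ with $1/2<\alpha<q$, the error is $O_P(n^{-\alpha})$. The algorithm does not use $\alpha$, and no method with $n$ evaluations has a better worst-case rate on this class.

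*Applications.* The results cover gradient-free optimization of nonsmooth objectives and Q-learning with simulated transitions. Theorem 3.1 treats off-policy evaluation for nonsmooth deterministic plants.

### B. Literature review

Low-discrepancy inputs for the Robbins–Monro algorithm were studied in [2], [3]. The rate in [1] was extended to nonlinear fields in [4]. Lauand and Meyn [5] obtained error $t^{-2+\varepsilon}$ by averaging, and studied output filters in [6]. These rate results are in continuous time and rely on smooth solutions of Poisson's equation. In [5], [6], such solutions come from analyticity and Baker's theorem. Under our assumptions Poisson's equation need not have a solution.

For numerical integration, the benefit of a random generator is known. The sequence (2) is pairwise independent, and its ordinary averages have error $o_P(n^{-1/2})$ [7], [8]. Random lattice rules go back to Bakhvalov [9]. Nearly optimal rules appear in [10], and universal ones in [11], [12]. The closest to our linear estimate is [12], which combines random hashing of frequencies with a window and a median. Lemma 4.4 is a version of this idea. The use of smooth weights along (2) goes back to Haselgrove [13].

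In stochastic optimization, [14], [15] use randomized quasi-Monte-Carlo mini-batches, with the parameter frozen and fresh randomness for each batch.

The new issue here is feedback. The parameter moves at every step, and two samples determine all later ones, so there is no martingale noise. We show that the regularity of $f(\theta,\cdot)$ away from the root nevertheless has no effect on the rate. The argument applies the ODE method at all spatial scales simultaneously, in the spirit of the rescaling in [16].

*Organization.* Sections II and III give applications. Section IV contains the rate and optimality theorems, and Section V concludes. The longer proofs are in the Appendix.

## II. Motivational Application Examples

Write $e(x)=e^{2\pi i x}$, and let $\|x\|$ be the distance from $x$ to the nearest integer. Euclidean and operator norms are written $|\cdot|$.

### A. Quasi Monte-Carlo

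Take $f(\theta,\xi)=y(\xi)-\theta$ and $g=2$. For $n\ge2$, recursion (1) gives
$$\theta_n=\sum_{j=2}^n\frac{2(j-1)}{n(n-1)}\,y(\xi_j).\tag{5}$$

First fix any $\omega$, with $K<\infty$. Dirichlet's theorem provides $k\neq0$ with $|k|=O(n^{1/K})$ and $\|k\cdot\omega\|\le1/(100n)$. The function $y(\xi)=\cos(2\pi k\cdot\xi)/(2\pi|k|)$ is 1-Lipschitz, has mean zero, and is almost constant along the run. The worst-case error over 1-Lipschitz functions is therefore at least of order $n^{-1/K}$.

With random $\omega$, a given mode is this slow only with probability $O(1/n)$. Theorem 4.1 gives the following rates.

| Noise at the root | Dimension | Error in probability |
|---|---|---|
| Square integrable | $K\le\infty$ | $o(n^{-1/2})$ |
| Bounded, of bounded variation | $K<\infty$ | $O(n^{-1/2-1/(2K)})$ |
| Sobolev class $H^s(\mathbb T)$ | $K<\infty$ | $O(n^{-1/2-s/K})$ |
| Absolutely convergent Fourier series | $K\le\infty$ | $O(n^{-1})$ |

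The middle rows use the standard bounds $\sigma_m=O(m^{-1/(2K)})$ and $\sigma_m=O(m^{-s/K})$, with $q$ larger than the exponent of the rate. The last row uses $q=1$. The Sobolev rate is the optimal rate of randomized integration [9]. The table applies equally to nonlinear fields.

### B. Gradient-free optimization

Let $J(\theta)=\frac12|\theta|^2+J_0(\theta)$, where $J_0$ is convex and Lipschitz. Take $K=d$, and let $p(\xi)$ be the standard Gaussian vector obtained by applying the normal quantile function to each coordinate. For fixed $\varepsilon>0$ set
$$f(\theta,\xi)=-\frac{p(\xi)}{2\varepsilon}\big[J(\theta+\varepsilon p(\xi))-J(\theta-\varepsilon p(\xi))\big].$$
The mean field is minus the gradient of the Gaussian smoothing of $J$. Assumptions (A1) and (A2) below hold with $\lambda=1$. For $g>1/2$, recursion (1) therefore finds the minimizer of the smoothed objective with error $o_P(n^{-1/2})$, in every dimension.

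## III. QSA for Reinforcement Learning

### A. Q-learning

Consider a finite Markov decision process with cost $\mathsf c$ and discount factor $\gamma$. Let $x^+(x,u,\xi)$ be the next state, generated from a scalar $\xi$ by inverting the transition distribution. Synchronous Q-learning is (1) with
$$f(Q,\xi)(x,u)=\mathsf c(x,u)+\gamma\min_{u'}Q(x^+(x,u,\xi),u')-Q(x,u).$$
The mean flow contracts in the maximum norm at rate $1-\gamma$. The noise $f^*$ is a step function, so $c_j=O(1/j)$.

If $g(1-\gamma)>1$, Theorem 4.1 gives error $O_P(n^{-1}\log n)$ for the usual recursion, and $O_P(n^{-1})$ with one filter. The optimal policy need not be unique.

### B. Off-policy evaluation

In the learning algorithm of [1], the probing signal drives a plant. A discrete-time model is
$$x_n=\Psi(x_{n-1},\xi_n),\qquad \theta_n=\theta_{n-1}+\frac gn f(\theta_{n-1},x_{n-1},\xi_n).$$
Let $2\le K<\infty$, and let $x$ range over a compact subset of a Euclidean space. Assume that, for some $\gamma<1$,
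$$\begin{aligned}
|\Psi(x,\xi)-\Psi(x',\xi')|&\le\gamma|x-x'|+L|\xi-\xi'|,\\
|f(\theta,x,\xi)-f(\theta',x',\xi')|&\le L|\theta-\theta'|+L(1+|\theta|)(|x-x'|+|\xi-\xi'|).
\end{aligned}$$

Apply the inputs $\xi-j\omega,\dots,\xi-\omega$ and let $j\to\infty$. The resulting state converges to a limit $X(\xi,\omega)$. This limit is Lipschitz in both arguments because $\sum j\gamma^j<\infty$, and $x_{n-1}=X(\xi_n,\omega)+O(\gamma^{n-1})$. Put
$$f_\omega(\theta,\xi)=f(\theta,X(\xi,\omega),\xi).$$
Both the noise and the root now depend on the frequencies.

**Theorem 3.1.** *Let $\Omega\subset\mathbb T$ be a Borel set. Suppose that for $\omega\in\Omega$ the mean flow of $f_\omega$ satisfies (A2) below, with root $\theta^*(\omega)$ and common constants $M,\lambda$. If $g\lambda>1$, then*
$$\mathbf 1_\Omega(\omega)\,|\theta_n-\theta^*(\omega)|=O_P\big(n^{-1/2-1/(2K)}\big).$$

For Bellman-error descent with basis $\psi$, target policy $\pi$ and exploratory input $u=\kappa(x,\xi)$, the field is
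$$f=-\zeta(\zeta^{\mathsf T}\theta+\mathsf c(x,u)),\qquad \zeta=\psi(x^+,\pi(x^+))-\psi(x,u),\qquad x^+=\Psi(x,\xi).$$
The theorem applies whenever these data are Lipschitz, so saturations and rectified linear features are allowed. One can take $\Omega$ to be the set where the steady-state mean of $\zeta\zeta^{\mathsf T}$ is at least $\lambda I$, which is the usual excitation condition.

## IV. Convergence Analysis

### A. Assumptions

**(A1)** The field $f$ is measurable, $f^*\in L^2$, and
$$|f(\theta,\xi)-f(\theta',\xi)|\le \ell(\xi)|\theta-\theta'|,\qquad \int\ell^2\le L^2.$$

**(A2)** Every solution of $\dot\vartheta=\bar f(\vartheta)$ satisfies $|\vartheta(t)-\theta^*|\le Me^{-\lambda t}|\vartheta(0)-\theta^*|$.

**(A3)** The parameters satisfy $\frac12<q\le r+1$ and $q<\beta<g\lambda$. If $r\ge1$, then $b\ge b_0$, where $b_0=b_0(L,M,\lambda,g,r,\beta)$ is given by Lemma A.1.

Assumption (A2) is the exponential form of the stability assumed in [1]. There is no counterpart of the assumption made there that partial integrals of the noise are bounded.

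We call $L,M,\lambda,g,r,b,q,\beta$ the *design constants*. Unless stated otherwise, $C$ depends only on them and may change from line to line.

### B. Rate of convergence

**Theorem 4.1.** *Assume (A1)–(A3). For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\theta_n-\theta^*|\le C_1\delta^{-1-q}\rho_n+C_2\,(|\theta_0-\theta^*|+\sigma_0)\,n^{-\beta}.\tag{6}$$
*The constant $C_1$ depends only on the design constants, and $C_2$ depends only on these, $d$ and $\delta$.*

Since $\rho_n\ge c_1n^{-q}$, the second term is of higher order unless $f^*=0$.

**Corollary 4.2.** *Under (A1)–(A3):*

*(i) $\sqrt n(\theta_n-\theta^*)\to0$ in probability.*

*(ii) If $q=1$ and $\sum c_j<\infty$, the error is $O_P(1/n)$.*

*(iii) If $\sigma_m=O(m^{1/2-\alpha})$ with $1/2<\alpha<q$, the error is $O_P(n^{-\alpha})$.*

*(iv) If $q\ge1$ and $\sum_{c_j>0} c_j^{1/q}\log(2+1/c_j)<\infty$, then $\limsup n^q|\theta_n-\theta^*|<\infty$ almost surely.*

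For a single run, (i) cannot be strengthened to mean square. In the linear additive model, pairwise independence makes the mean-square error equal to that of SA, and rare resonant frequencies account for almost all of it.

A median removes their effect. If $\ell\le L$, the proof gives a constant $C_2$ that is polynomial in $1/\delta$. Each coordinate of the median of $N$ independent runs violates (6) with probability at most $2^N\delta^{N/2}$. A sufficiently large fixed $N$ therefore gives root-mean-square error $O(\rho_n+n^{-\beta})$.

To prove the theorem, translate so that $\theta^*=0$. With $Y=(\theta,v^1,\dots,v^r)$ and $\Pi Y=\theta$, both (1) and (3) have the form
$$Y_n=Y_{n-1}+\tfrac1n\big[A_0Y_{n-1}+Bf(\Pi Y_{n-1},\xi_n)\big].$$
All blocks of $A_0,B,\Pi$ are scalar multiples of $I_d$. Set $A=A_0-\lambda B\Pi$ and introduce the linear process
$$Z_n=Z_{n-1}+\tfrac1n\big[AZ_{n-1}+Bf^*(\xi_n)\big],\qquad Z_0=0.$$
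Its output has the form $z_n=\Pi Z_n=\sum_{j\le n}w_{n,j}f^*(\xi_j)$, with deterministic scalar weights. Let $H_n(x)=\sum_jw_{n,j}e(jx)$.

**Lemma 4.3.** $|H_n(x)|\le C\min\{1,(n\|x\|)^{-q}\}$.

The proof is in the Appendix. As a function of $\phi$, the vector $z_n$ has Fourier coefficients $\hat f(k)H_n(k\cdot\omega)$. Parseval's identity gives
$$\mathsf E[|z_n|^2\mid\omega]\le Cs_n^2,\qquad s_n^2:=\sum_{k\neq0}|\hat f(k)|^2\min\{1,(n\|k\cdot\omega\|)^{-2q}\}.\tag{7}$$

**Lemma 4.4.** $\mathsf P\{s_n>t\rho_n\}\le Ct^{-1/q}$ *for $t\ge1$.*

*Proof.* We may assume $\rho_n>0$. Put $\chi(a)=\min(a,a^{1/(2q)})$. For $k\neq0$, the variable $k\cdot\omega$ is uniform modulo one. Hence, for $a\ge0$,
$$\mathsf E\min\{1,a,a(n\|k\cdot\omega\|)^{-2q}\}
\le\frac2n\int_0^\infty\min\{1,a,au^{-2q}\}\,du=\frac{4q}{2q-1}\,\frac{\chi(a)}n.\tag{8}$$
The function $\min(1,\cdot)$ is subadditive, so
$$\mathsf P\{s_n>t\rho_n\}\le\mathsf E\min\Big\{1,\frac{s_n^2}{t^2\rho_n^2}\Big\}
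\le\frac Cn\Big[\sum_{j\le n}\Big(\frac{c_j}{t\rho_n}\Big)^{1/q}+\sum_{j>n}\Big(\frac{c_j}{t\rho_n}\Big)^2\Big].$$
By (4), this is at most $C(t^{-1/q}+t^{-2})$. ∎

The next result bounds the nonlinear recursion by the linear process. Define
$$\Gamma_n=|z_n|+n^{-\beta}\sum_{j=2}^nj^{\beta-1}(\ell(\xi_j)+\lambda)|z_{j-1}|.$$

**Proposition 4.5.** *With probability at least $1-\delta$, simultaneously for all $n\ge1$,*
$$|\theta_n|\le C\Gamma_n+C_2(|\theta_0|+\sigma_0)n^{-\beta},$$
*where $C_2$ depends only on the design constants, $d$ and $\delta$.*

The proof is in the Appendix.

*Proof of Theorem 4.1.* For $j\le n$ we have $s_j\le(n/j)^qs_n$. Given $\omega$, each $\xi_j$ is uniform. Cauchy–Schwarz and (7) therefore give
$$\mathsf E[\Gamma_n\mid\omega]\le Cs_n\Big[1+n^{q-\beta}\sum_{j\le n}j^{\beta-q-1}\Big]\le Cs_n.$$
By Markov's inequality, $\Gamma_n\le Cs_n/\delta$ except with probability $\delta/3$. By Lemma 4.4, $s_n\le C\delta^{-q}\rho_n$ except with probability $\delta/3$. Apply Proposition 4.5 with $\delta/3$. ∎

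*Proof of Corollary 4.2.* (i) For fixed $m$, Hölder's inequality gives
$$\sum_{j\le n}c_j^{1/q}\le\sum_{j\le m}c_j^{1/q}+n^{1-1/(2q)}\sigma_m^{1/q}.$$
Thus $\limsup\sqrt n\rho_n\le\sigma_m$. Let $m\to\infty$.

(ii) Since $\sigma_n^2\le c_n\sum c_j\le(\sum c_j)^2/n$, we have $\rho_n\le2\sum c_j/n$.

(iii) The inequality $(j/2)c_j^2\le\sigma^2_{\lfloor j/2\rfloor}$ gives $c_j=O(j^{-\alpha})$. Substitute in (4).

(iv) For $q\ge1$, $c>0$ and $k\ne0$,
$$\mathsf E\min\{1,c\|k\cdot\omega\|^{-q}\}\le\mathsf E\min\{1,c^{1/q}/\|k\cdot\omega\|\}\le Cc^{1/q}\log(2+1/c).$$
Hence $\sum_k|\hat f(k)|\,\|k\cdot\omega\|^{-q}<\infty$ almost surely. The Fourier series of $f^*$ converges absolutely, and almost surely equals $f^*$ at every $\xi_j$. Lemma 4.3 then gives $z_n=O(n^{-q})$.

The averages of $\ell(\xi_j)$ are almost surely bounded by the ergodic theorem. Splitting the sum in $\Gamma_n$ into dyadic ranges gives $\Gamma_n=O(n^{-q})$. Let $\delta\to0$ in Proposition 4.5. ∎

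### C. Optimality

An *$n$-query method* chooses $n$ pairs $(\theta,\xi)$, adaptively and possibly at random. It observes $f$ exactly at each pair and returns an estimate $\hat\theta$.

**Theorem 4.6.** *Consider the scalar problems $f(\theta,\xi)=y(\xi)-\theta$.*

*(i) Let $K=1$ and $\sigma>0$. For every $n$-query method there is a trigonometric polynomial $y$, with fewer than $4n$ nonzero coefficients and $\sigma_0\le\sigma$, such that*
$$\mathsf P\{|\hat\theta-\theta^*|\ge\sigma/(12\sqrt n)\}\ge1/3.$$

*(ii) Let $K=\infty$ and $y(\xi)=\sum_j2a_j\cos(2\pi\xi^{(j)})$, where $\xi^{(j)}$ is the $j$th coordinate, $a_j\ge0$, $\sum a_j^2<\infty$ and $\sum a_j=\infty$. Then recursion (1) with $g=2$ does not have error $O_P(1/n)$.*

Taking $\sigma=(4n)^{1/2-\alpha}$ in (i) gives a lower bound of order $n^{-\alpha}$ on the class $\{\sigma_m\le(1+m)^{1/2-\alpha}\text{ for all }m\}$. Taking $\sigma=1/(2\sqrt n)$ gives $1/(24n)$ on the class $\{\sum c_j\le1\}$.

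For bounded initial error, (6) is uniform on both classes. The rates in Corollary 4.2(ii) and (iii) are therefore minimax optimal, with no logarithmic loss.

## V. Conclusion

One random draw of frequencies and phases makes QSA faster than the Monte-Carlo rate on every problem satisfying (A1)–(A3). The size of the improvement is governed by the sorted spectrum of the noise at the root.

Three limitations remain.

1. Fields that are discontinuous in $\theta$, such as those of quantile estimation, are not covered.
2. The transient constant $C_2$ comes from a covering argument and can grow very quickly with $d$.
3. Theorem 3.1 assumes excitation on $\Omega$, and we do not claim that its exponent is optimal.

## Appendix

In parts A–C we take $\theta^*=0$ and put $\beta_1=(\beta+g\lambda)/2$. The field $\bar f$ is $L$-Lipschitz, and (A2) forces $\lambda\le L$ and $M\ge1$.

### A. Stability of the mean flow

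Let $\bar F(Y)=A_0Y+B\bar f(\Pi Y)$.

**Lemma A.1.** *There is $b_0=b_0(L,M,\lambda,g,r,\beta)$ with the following property. For $b\ge b_0$ there is a $C$-Lipschitz function $W$, with $W(0)=0$ and $|Y|\le CW(Y)$, such that solutions of $\dot Y=\bar F(Y)$ satisfy*
$$W(Y(t))\le e^{-\beta_1t}W(Y(0)).$$

*Proof.* Choose $\lambda_1$ with $\beta_1<g\lambda_1<g\lambda$. Define
$$V(\theta)=\sup_{t\ge0}e^{\lambda_1t}|\vartheta(t)|,\qquad\vartheta(0)=\theta.$$
Choose $T>0$ with $Me^{-(\lambda-\lambda_1)T}\le1$. By (A2), the supremum is attained on $[0,T]$, so $V$ is Lipschitz with constant $e^{(\lambda_1+L)T}$. Also $V(\theta)\ge|\theta|$ and $V(\vartheta(t))\le e^{-\lambda_1t}V(\theta)$. For $r=0$, take $W=V$.

For $r\ge1$, put $u^0=0$, $u^i=v^i-\bar f(\theta)$ and $U=\sum_{i=1}^r2^{r-i}|u^i|$. Along the flow,
$$\dot\theta=g\bar f(\theta)+gu^r,\qquad \dot u^i=b(u^{i-1}-u^i)-\tfrac d{dt}\bar f(\theta),$$
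and $|\frac d{dt}\bar f(\theta)|\le gL(LV+U)$. Hence, almost everywhere,
$$\dot V\le-g\lambda_1V+C'U,\qquad\dot U\le-\tfrac b2U+C'(V+U),$$
where $C'$ does not depend on $b$. The function $W=V+b^{-1/2}U$ satisfies
$$\dot W\le-(g\lambda_1-C'b^{-1/2})V-(b/2-C'-C'b^{1/2})\,b^{-1/2}U.$$
For large $b$ this is at most $-\beta_1W$. The other properties follow because $\bar f$ is Lipschitz and $|v^i|\le|u^i|+L|\theta|$. ∎

### B. Proof of Lemma 4.3

We may take $d=1$. The weights are
$$w_{n,j}=j^{-1}\Pi\Phi_jB,\qquad \Phi_j=\prod_{i=j+1}^n(I+A/i).$$
Apply Lemma A.1 to the field $-\lambda\theta$, for which $W$ is a norm. In this norm, $I+A/i=e^{A/i}+O(i^{-2})$ has operator norm at most $e^{-\beta_1/i}+Ci^{-2}$. Consequently
$$|\Phi_j|\le C(j/n)^{\beta_1},\qquad\sum_{j\le J}|w_{n,j}|\le C(J/n)^{\beta_1}\quad(J\le n).\tag{9}$$
In particular $|H_n|\le C$.

Let $\|x\|>0$. Fix an integer $p>\beta_1$ and set $J=p+\lceil1/\|x\|\rceil$. If $J\ge n$, then $n\|x\|\le C$ and we are done. Otherwise define
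$$P_m(j)=\frac{\Phi_j}{j(j-1)\cdots(j-m+1)},\qquad S_m=\sum_{j=J+1}^nP_m(j)e(jx).$$
From $\Phi_{j-1}=\Phi_j(I+A/j)$ we get $P_m(j-1)-P_m(j)=(A+mI)P_{m+1}(j)$. Summation by parts gives
$$(e(x)-1)S_m=P_m(n)e((n+1)x)-P_m(J)e((J+1)x)+(A+mI)S_{m+1}.$$
Expand $\Pi S_1B$ by using this identity for $m=1,\dots,p$, and recall that $|e(x)-1|\ge4\|x\|$. Three kinds of terms occur.

- The $m$th boundary term at $n$ is $O((n\|x\|)^{-m})$. It has the form $\Pi Q(A)B$ for a polynomial $Q$ of degree $m-1$. The chain structure of (3) gives $\Pi A^iB=0$ for $i<r$, so this term vanishes unless $m\ge r+1$.
- The $m$th boundary term at $J$ is at most $C(J\|x\|)^{-m}(J/n)^{\beta_1}\le C(J/n)^{\beta_1}$.
- The remainder is at most $C\|x\|^{-p}\sum_{j>J}j^{-p-1}(j/n)^{\beta_1}\le C(J/n)^{\beta_1}$.

The terms of $H_n$ with $j\le J$ are covered by (9). The lemma follows because $J\le C/\|x\|$, $n\|x\|\ge1$ and $q\le\min(r+1,\beta_1)$. ∎

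### C. Proof of Proposition 4.5

Put $D(\theta,\xi)=f(\theta,\xi)-f(0,\xi)$ and $F_j(E)=A_0E+BD(\Pi E,\xi_j)$. The difference $E_j=Y_j-Z_j$ satisfies
$$E_j=E_{j-1}+\tfrac1j[F_j(E_{j-1})+\Delta_j],\tag{10}$$
where
$$\Delta_j=B\big[f(\Pi E_{j-1}+z_{j-1},\xi_j)-f(\Pi E_{j-1},\xi_j)+\lambda z_{j-1}\big].$$
Thus
$$|\Delta_j|\le C(\ell(\xi_j)+\lambda)|z_{j-1}|.\tag{11}$$
Only the output $z$ enters this bound. The larger fluctuations of the filter states have cancelled.

For $\epsilon\in(0,1)$ and an integer $n_0\ge1/\epsilon$, define $n_{i+1}=n_i+\lceil\epsilon n_i\rceil$. Let $\langle\cdot\rangle_i$ denote the average over $j$ in the block $I_i=\{n_i+1,\dots,n_{i+1}\}$. The following lemma is deterministic.

**Lemma A.2.** *There is an $\epsilon$, depending only on the design constants, with the following property. Let (10) hold with arbitrary $\xi_j$ and $\Delta_j$. Suppose that for all $i\ge0$, at the point $\theta=\Pi E_{n_i}$,*
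$$\langle\ell(\xi_j)\rangle_i\le2L,\qquad|\langle D(\theta,\xi_j)\rangle_i-\bar f(\theta)|\le\epsilon|\theta|+\tau_i,\tag{12}$$
*where $\tau_i\ge0$. Then for $n\ge n_0$,*
$$n^\beta|E_n|\le C\Big[n_0^\beta|E_{n_0}|+\sum_{j=n_0+1}^nj^{\beta-1}|\Delta_j|+\sum_{i:\,n_i\le n}n_i^\beta\tau_i\Big].$$

*Proof.* The constants in this proof do not depend on $\epsilon$. Fix a block and write
$$E=E_{n_i},\qquad h=|I_i|/n_i\in[\epsilon,2\epsilon],\qquad\Sigma_i=\sum_{j\in I_i}|\Delta_j|/j.$$
Each $F_j$ vanishes at zero, and their Lipschitz constants $\Lambda_j$ satisfy $\sum_{I_i}\Lambda_j/j\le Ch$. The discrete Gronwall inequality gives
$$|E_n-E|\le C\Big(h|E|+\sum_{j=n_i+1}^n|\Delta_j|/j\Big),\qquad n\in I_i.\tag{13}$$

Sum (10) over the block. Replacing $F_j(E_{j-1})/j$ by $F_j(E)/n_i$ changes the sum by at most $C(h^2|E|+\Sigma_i)$. Together with (12), this gives
$$|E_{n_{i+1}}-E-h\bar F(E)|\le C(h^2|E|+\tau_i+\Sigma_i).$$
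The time-$h$ flow of $\bar F$ from $E$ differs from $E+h\bar F(E)$ by at most $Ch^2|E|$. Lemma A.1 therefore gives
$$W(E_{n_{i+1}})\le(e^{-\beta_1h}+Ch^2)W(E_{n_i})+C(\tau_i+\Sigma_i).$$
For small $\epsilon$, the first factor is at most $(1+h)^{-\beta}=(n_i/n_{i+1})^\beta$. Multiply by $n_{i+1}^\beta$ and sum over the blocks, using $n_{i+1}\le3n_i$. Inequality (13) handles the last incomplete block. ∎

It remains to verify (12). The point $\Pi E_{n_i}$ is correlated with all future samples, so we need a bound that is uniform over its possible values. We may assume $|\theta_0|+\sigma_0>0$.

*Step 1: pairwise independence.* Let $i\ne j$. The expectation of $e(k\cdot\xi_i+k'\cdot\xi_j)$ vanishes unless $k+k'=0$ and $ik+jk'=0$, that is, unless $k=k'=0$. Hence $\xi_i$ and $\xi_j$ are independent and uniform.

By Chebyshev's inequality, the bounds
$$\langle\ell(\xi_j)\rangle_i\le2L,\qquad\langle|f^*(\xi_j)|\rangle_i\le2\sigma_0\tag{14}$$
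fail with probability at most $2/|I_i|$. Likewise, for each fixed $\theta'$, the bound
$$|\langle D(\theta',\xi_j)\rangle_i-\bar f(\theta')|\le\epsilon|\theta'|/4\tag{15}$$
fails with probability at most $16L^2/(\epsilon^2|I_i|)$, whatever the size of $\theta'$.

*Step 2: growth.* Let $S\ge\sigma_0$ be a positive deterministic number, and suppose that $|Y_{n_0}|+|Z_{n_0}|\le S$. Under (14), Gronwall's inequality gives
$$|Y_{n_{i+1}}|+|Z_{n_{i+1}}|\le C(|Y_{n_i}|+|Z_{n_i}|+\sigma_0).$$
Thus $|E_{n_i}|\le R^iS$ for some $R$ depending only on the design constants. Enlarge $R$ so that $R\ge2\cdot3^\beta$.

*Step 3: covering all scales.* Put $\eta=\min\{1,\epsilon/(6L)\}$. The annulus $R^{-i}S\le|\theta|\le R^iS$ contains a set of at most $C(d)(i+1)$ points such that every $\theta$ in the annulus lies within $\eta|\theta|$ of one of them. Suppose that (14) holds, and that (15) holds at these points. On the annulus,
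$$|\langle D(\theta,\xi_j)\rangle_i-\bar f(\theta)|\le3L\eta|\theta|+\epsilon|\theta|/2\le\epsilon|\theta|.$$
For smaller $\theta$, the left side is at most $3LR^{-i}S$. So (12) holds with $\tau_i=3LR^{-i}S$, and $\sum_in_i^\beta\tau_i\le6Ln_0^\beta S$.

Since $|I_i|\ge\epsilon n_0(1+\epsilon)^i$, the total failure probability over all blocks is at most $C(d)/n_0$. This bound does not depend on $S$. Choose $n_0$ of order $C(d)/\delta$ so that it is at most $\delta/2$.

*Step 4: the initial segment.* By Markov's inequality, except with probability $\delta/2$,
$$\ell(\xi_j)\le2n_0L/\delta,\qquad|f^*(\xi_j)|\le2n_0\sigma_0/\delta\qquad(j\le n_0).$$
On this event $|Y_j|+|Z_j|\le S:=C(d,\delta)(|\theta_0|+\sigma_0)$ for all $j\le n_0$. If $\ell\le L$, the growth factor is at most $\prod_{j\le n_0}(1+C/j)$, so $C(d,\delta)$ is polynomial in $1/\delta$.

This proves the proposition for $n\le n_0$. For $n>n_0$, combine Lemma A.2 with (11) and $|\theta_n|\le|z_n|+|E_n|$. ∎

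### D. Proof of Theorem 3.1

Take $r=0$, $q=1$ and $1<\beta<g\lambda$. Constants here may depend on the whole model.

*Step 1: regularity of the root.* Choose $T$ with $Me^{-\lambda T}=1/2$. For $\omega\in\Omega$ and a mean trajectory starting at $\theta$,
$$\tfrac12|\theta-\theta^*(\omega)|\le|\vartheta(T)-\theta|\le Te^{LT}|\bar f_\omega(\theta)|.$$
Taking $\theta=0$ shows that $\theta^*$ is bounded on $\Omega$. Taking $\theta=\theta^*(\omega')$ then shows that it is Lipschitz. Extend it to a Lipschitz function on $\mathbb T$.

*Step 2: separating amplitude from resonance.* Let $G(\xi,\omega)$ be Lipschitz, with Fourier coefficients $\hat G(k,\omega)$ in $\xi$. For $k\ne0$, choose a coordinate $l$ with $k_l\ne0$, and set
$$N_k=\sup_{\omega_l}|\hat G(k,\omega)|^2.$$
Given the other coordinates of $\omega$, the variable $k\cdot\omega$ is uniform modulo one. Hence $N_k$ is independent of $k\cdot\omega$. The fundamental theorem of calculus in $\omega_l$ gives
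$$\mathsf EN_k\le a_k:=\int\big(|\hat G(k,\omega)|^2+2|\hat G(k,\omega)|\,|\nabla_\omega\hat G(k,\omega)|\big)\,d\omega.$$
By Cauchy–Schwarz and Parseval, with norms in $L^2(\mathbb T^2)$,
$$\begin{aligned}
\sum a_k&\le\|G\|_2\,(\|G\|_2+2\|\nabla_\omega G\|_2),\\
\sum|k|a_k&\le\|\nabla_\xi G\|_2\,(\|G\|_2+2\|\nabla_\omega G\|_2).
\end{aligned}\tag{16}$$

*Step 3: the linear process.* Apply Step 2 to $G=f_\omega(\theta^*(\omega),\xi)$, which has mean zero in $\xi$ for $\omega\in\Omega$. Define $z_n$, $s_n$ and $\Gamma_n$ from this noise, with $\ell=L$.

Use (8) conditionally on $N_k$, followed by Jensen's inequality for the concave function $\chi$. This proves Lemma 4.4 with $c_j$ replaced by the decreasing rearrangement of $\sqrt{a_k}$. By (16), the corresponding tails satisfy $\sigma_m^2=O(m^{-1/K})$. The computation in Corollary 4.2(iii) gives $s_n=O_P(n^{-1/2-1/(2K)})$.

On $\Omega$ we have $\mathsf E[\Gamma_n\mid\omega]\le Cs_n$ as before. Hence $\mathbf 1_\Omega\Gamma_n$ obeys the same bound.

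*Step 4: feedback.* For fixed $\theta$, apply Step 2 to
$$G=f_\omega(\theta^*(\omega)+\theta,\xi)-f_\omega(\theta^*(\omega),\xi).$$
Here $\|G\|_2\le L|\theta|$ and $\|\nabla_\omega G\|_2\le C(1+|\theta|)$. Since $\mathsf E|\langle e(jk\cdot\omega)\rangle_i|^2=1/|I_i|$, Parseval and (16) give
$$\mathsf E\big|\langle G(\xi_j,\omega)\rangle_i-\hat G(0,\omega)\big|^2\le C(|\theta|^2+|\theta|)/|I_i|.$$
The analogue of (15) therefore fails with probability $O(n_i^{-1/5})$ at any point with $|\theta|\ge n_i^{-4/5}$.

Because $|f|\le C(1+|\theta|)$, the error $E_n=\theta_n-\theta^*(\omega)-z_n$ grows at most polynomially. Use the covering from Step 3 of part C on the annulus $n_i^{-4/5}\le|\theta|\le n_i^C$. It has $O(\log n_i)$ points, so the failure probabilities are summable in $i$. By Borel–Cantelli, almost surely on $\Omega$, (12) holds for all large $i$ with $\tau_i=3Ln_i^{-4/5}$.

The plant transient adds an exponentially decaying term to $\Delta_j$. Apply Lemma A.2 from a sufficiently late block. Almost surely on $\Omega$,
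$$|\theta_n-\theta^*(\omega)|\le C\Gamma_n+O(n^{-4/5}),$$
with a finite random constant in the last term. Since $1/2+1/(2K)\le3/4$, the theorem follows. ∎

### E. Proof of Theorem 4.6

(i) We use the Gaussian averaging method of information-based complexity [17], with a positivity argument akin to [18].

Let $\mathcal V$ be the space of real trigonometric polynomials of degree less than $2n$, with the $L^2$ inner product. Its dimension is $4n-1$. Draw $y$ from the centered Gaussian law on $\mathcal V$ with covariance $\tau^2I$, where $\tau=\sigma/(4\sqrt n)$. Then $\mathsf E\sigma_0^2\le\sigma^2/4$, so $\sigma_0\le\sigma$ with probability at least $3/4$.

Condition on the method's own randomness and on its observations. By induction on the queries, $y$ is conditionally Gaussian with covariance $\tau^2P$. Here $P$ projects onto the elements of $\mathcal V$ that vanish at the query points.

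In the complex span of $e(k\xi)$, $0\le k<2n$, choose $n$ orthonormal functions $u_1,\dots,u_n$ vanishing at those points. The function $v=\sum|u_i|^2$ lies in the range of $P$ and has integral $n$. Bessel's inequality gives $0\le v\le2n$, so $\int v^2\le2n^2$. The conditional variance of $\theta^*=\int y$ is therefore
$$\tau^2\|P1\|_2^2\ge\tau^2\,\frac{(\int v)^2}{\int v^2}\ge\frac{\tau^2}2.$$

A Gaussian variable lies within half a standard deviation of any given point with probability less than $0.4$. Thus
$$|\hat\theta-\theta^*|\ge\frac{\tau}{2\sqrt2}\ge\frac{\sigma}{12\sqrt n}$$
with probability at least $0.6$. This event and $\{\sigma_0\le\sigma\}$ occur together with probability at least $0.35$. Averaging over $y$ yields the required polynomial.

(ii) Summation by parts in (5) shows that, for fixed $x\notin\mathbb Z$,
$$n|H_n(x)|\to\frac2{|e(x)-1|}\ge\frac1{\pi\|x\|}.$$
By Fatou's lemma,
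$$\liminf n^2\,\mathsf E[\theta_n^2\mid\omega]\ge\frac2{\pi^2}\sum_j\frac{a_j^2}{\|\omega_j\|^2}.$$
Since $\sum a_j=\infty$, the second Borel–Cantelli lemma gives $\|\omega_j\|\le a_j$ infinitely often. The right side is therefore almost surely infinite.

Given $\omega$, the variable $\theta_n$ is a sum of independent sinusoids with uniform phases. Its fourth moment is at most three times the square of its variance. By the Paley–Zygmund inequality, $\theta_n^2$ exceeds half its conditional mean with conditional probability at least $1/12$. Hence $\liminf\mathsf P\{n|\theta_n|>t\}\ge1/12$ for every $t$, while $\theta^*=0$. ∎
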